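# Minimum width for universal learning with stochastic gradient descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) on a suitably initialized neural network can emulate every efficient learning algorithm. Known emulations use specially designed architectures, with no bound on the width that is independent of the algorithm. We determine how narrow such a network can be. For inputs in $[0,1]^d$ with $d\ge2$, read at inverse-polynomial resolution, the minimum width is exactly $d$. For Boolean inputs, width two suffices in every dimension, and this is optimal for monotone activation functions. The results hold for all non-affine analytic activation functions, and also for ReLU and its common variants. Our networks are fully connected, have polynomial depth and bounded weights, and take one SGD step per example with every parameter trained. They use polynomially many bits of precision, which we show to be unavoidable at constant width.

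## 1 Introduction

Neural networks are universal in two senses. They can approximate every continuous function (Cybenko, 1989), and training them by SGD can reproduce every polynomial-time learning algorithm (Abbe and Sandon, 2020). We call the second property *universal learning*.

For approximation, the necessary width is well understood. For scalar $L^p$ functions on $[0,1]^d$ with $d\ge2$, it is exactly $d$ for most activation functions. However, these results choose the weights with knowledge of the target, and they do not show that training can find such weights from examples.

For learning, the known constructions place a circuit for the emulated algorithm next to a bank of memory units. Abbe et al. (2021) asked whether restrictions on the network or its initialization reduce the power of SGD. Abbe and Boix-Adserà (2022) similarly asked whether universality survives for regular architectures and initializations. We settle the version of this question in which the architecture is fully connected and its width is restricted: *what is the minimum width at which SGD is a universal learner?*

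### 1.1 Related works

**Table 1.** Width bounds for scalar outputs and $d\ge2$.

| Reference | Task | Activation | Width |
|---|---|---|---|
| Kidger and Lyons (2020) | uniform approximation | general | $\le d+3$ |
| Kim et al. (2024) | $L^p$ approximation | ReLU-like | $=d$ |
| Shin et al. (2025) | $L^p$ approximation | squashable | $=d$ |
| Abbe and Sandon (2020); Abbe et al. (2021) | learning on $\{0,1\}^d$ | designed | depends on the learner |
| **Theorem 2** | learning on $[0,1]^d$ | admissible | $=d$ |
| **Theorem 2** | learning on $\{0,1\}^d$ | admissible | $\le2$, and $=2$ if monotone |

Lu et al. (2017), Hanin and Sellke (2017), and Kidger and Lyons (2020) bounded the minimum width for approximation. Park et al. (2021), Cai (2023), and Kim et al. (2024) found exact values for ReLU-like activations. Shin et al. (2025) treated general activations by iterating a sigmoidal map to obtain a step function, a technique that we also use.

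Narrow networks can compute efficiently by storing data in the digits of a real number, as in Siegelmann and Sontag (1995). Vardi et al. (2022) convert wide ReLU networks into narrow ones with polynomial overhead. Bournez et al. (2026) show that iterated ReLU networks of width four are Turing complete. These results concern forward computation. Replacing a network by a narrow one that computes the same function does not preserve its training dynamics.

The closest works are Abbe and Sandon (2020) and Abbe et al. (2021), from which we take the plan of recording examples through gradient updates. Their networks tolerate inverse-polynomial noise. Lemma 4 shows that networks of constant width with bounded weights cannot.

### 1.2 Summary of contributions

We show that universal learning on $[0,1]^d$ needs exactly the width that $L^p$ approximation needs, and that width two suffices on $\{0,1\}^d$ (Theorem 2). To our knowledge, no bound independent of the learner was previously known for any activation function. A single initialization works for a wide range of step-size schedules, and the construction extends to mini-batches (Theorem 3).

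The main difficulty is that memory, computation, and gradients must share two neurons per layer, while SGD changes every weight. We represent an empty memory cell by an orbit that rests on a repelling fixed point. One gradient step pushes it toward one of two attracting fixed points, according to the label. The attraction then protects the stored label from later updates.

### 1.3 Organization

Section 2 gives the setup, Section 3 the results, and Section 4 the main proofs. Section 5 lists the remaining questions. Three technical lemmas are proved in the appendices.

## 2 Problem setup and notations

We write $[N]=\{1,\dots,N\}$, $g^n$ for the $n$-th iterate of a map $g$, and $\|\cdot\|$ for the Euclidean norm. Constants, including those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on the activation function $\sigma$.

### 2.1 Networks and SGD

A *$\sigma$ network* $f_\theta:\mathbb R^d\to\mathbb R$ alternates affine maps with coordinatewise applications of $\sigma$. Its *width* is the size of its largest hidden layer. The vector $\theta$ contains all weights and biases.

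Given batches $B_1,\dots,B_T$ of $b$ examples with labels in $\{\pm1\}$, SGD on the square loss starts from $\theta_0=\theta_{\rm init}+\xi_0$ and sets

$$\theta_t=\theta_{t-1}+\frac{\eta_t}{b}\sum_{(x,y)\in B_t}\big(y-f_{\theta_{t-1}}(x)\big)\nabla_\theta f_{\theta_{t-1}}(x)+\xi_t .$$

Exact SGD has $\xi_t=0$. A statement holds *with tolerance $2^{-p}$* if it holds for all errors with $\|\xi_t\|_\infty\le2^{-p}$. At a break point of $\sigma$, backpropagation may use any value between the one-sided derivatives.

### 2.2 Learners

We consider two input spaces $\mathcal X$. Each input $x$ has a *code* $k(x)$, whose coordinates are written in binary.

- **Boolean inputs.** Here $\mathcal X=\{0,1\}^d$ and $k(x)=x$.
- **Real inputs.** For $N\in\mathbb N$ and $\gamma\in(0,1/2)$, the set $\mathcal X$ is the union of the cubes $\prod_i[\frac{k_i-1+\gamma}{N},\frac{k_i-\gamma}{N}]$ over $k\in[N]^d$. The code of $x$ is the index of its cube. If all coordinate marginals have density at most $\Lambda$, the omitted part of $[0,1]^d$ has probability at most $2d\gamma\Lambda$.

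A *learner* is a Boolean circuit $\mathcal A$ that receives $T$ batches of labelled codes and a test code, and outputs $\pm1$. Each batch is presented as the sorted list of its distinct labelled codes. We consider only batches in which no code carries both labels.

For $b=1$, these conventions impose no restriction. Every polynomial-time learning algorithm, followed by the evaluation of its hypothesis, is then a learner of polynomial size. For a randomized algorithm, we draw its seed first.

SGD *emulates $\mathcal A$ within $\varepsilon$* if, for all such batches from $\mathcal X\times\{\pm1\}$ and all $x\in\mathcal X$,

$$|f_{\theta_T}(x)-\mathcal A(B_1,\dots,B_T,k(x))|\le\varepsilon .$$

**Definition 1.** Width $w$ is *universal* if, for every learner $\mathcal A$ with $b=1$ and every $\varepsilon\in(0,1)$, there are a $\sigma$ network of width at most $w$, an initialization, and a step size for which exact SGD emulates $\mathcal A$ within $\varepsilon$. The depth must be polynomial in $d,T,|\mathcal A|,1/\varepsilon$, and, for real inputs, in $N$ and $1/\gamma$. We denote the smallest universal widths by $w^{\rm Bool}_{\sigma,d}$ and $w^{\rm real}_{\sigma,d}$.

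## 3 Main results

### 3.1 Admissible activation functions

**Condition 1.** The function $\sigma$ is continuous and non-affine. Finitely many break points divide $\mathbb R$ into closed intervals, and the restriction of $\sigma$ to each extends analytically to a neighborhood of that interval.

We call all other points *regular*.

**Condition 2.** Either $\sigma$ is monotone, or $\sigma'$ vanishes at a regular point near which $\sigma$ is not constant.

**Definition 2.** An activation function is *admissible* if it satisfies Conditions 1 and 2.

Every non-affine analytic function is admissible, including sigmoid, tanh, softplus, GELU, SiLU, sine, and non-affine polynomials. So are ReLU, leaky ReLU, ELU, and HardSwish.

**Lemma 1.** *For admissible $\sigma$, there are $\omega\in(0,1)$ and a $\sigma$ network $\rho$ of width one with two hidden layers such that:*

- *$\rho$ is nondecreasing on $[0,1]$ and fixes $0,\omega,1$;*
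- *$\rho(v)<v$ on $(0,\omega)$ and $\rho(v)>v$ on $(\omega,1)$;*
- *both pre-activations are regular at the inputs $0,\omega,1$;*
- *$\rho'(0),\rho'(1)\in[0,1)$ and $\mu:=\rho'(\omega)>1$.*

The proof, in Appendix A, adapts an argument of Shin et al. (2025). We fix $\rho,\omega,\mu$ from now on.

### 3.2 Minimum width for universal learning

**Theorem 2.** *Let $\sigma$ be admissible and $d\ge2$. Then*

$$w^{\rm real}_{\sigma,d}=d,\qquad w^{\rm Bool}_{\sigma,d}\le2,\qquad w^{\rm real}_{\sigma,1}\le 2 .$$

*Both inequalities are equalities if $\sigma$ is monotone.*

The upper bounds hold in the following stronger form.

**Theorem 3.** *For every admissible $\sigma$, there are constants $c,C>0$ with the following property. Let $\mathcal A$ be a learner, $\varepsilon\in(0,1)$, and $0<\eta\le c\varepsilon/(bT)$. There are an initialized $\sigma$ network and an integer $p$ such that:*

1. *the width is $2$ for Boolean inputs and $\max\{d,2\}$ for real inputs;*
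2. *the depth and $p$ are polynomial in $d,T,b,|\mathcal A|,1/\varepsilon,\log(1/\eta)$, and, for real inputs, in $N$ and $1/\gamma$;*
3. *for all step sizes $\eta_t\in[\eta,c\varepsilon/(bT)]$, SGD emulates $\mathcal A$ within $\varepsilon$ with tolerance $2^{-p}$;*
4. *all parameters remain in $[-C,C]$ throughout training.*

For example, take $\mathcal A$ to be Gaussian elimination. Then one tanh network of width two learns every parity on $\{0,1\}^d$, under every input distribution, with the sample complexity of Gaussian elimination. Taking $T=1$ shows that a single full-batch gradient step can also record a consistent training set.

### 3.3 The precision is necessary

**Lemma 4.** *Let $d$ be even, and let $\mathcal A$ ignore its data and test whether the two halves of $x\in\{0,1\}^d$ are equal. Suppose that SGD on a network of width $w$, with parameters bounded by $C$, emulates $\mathcal A$ within $\varepsilon<1$ with tolerance $2^{-p}$. Then*

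$$w\log_2(Cd\,2^p+1)\ge d/2 .$$

*Proof.* Fix a run with $\xi_T=0$. Split its final first-layer matrix as $(W',W'')$ according to the two halves of the input. If the inequality fails, the pigeonhole principle gives $a\ne a'$ in $\{0,1\}^{d/2}$ with $\|W'(a'-a)\|_\infty\le2^{-p}$.

Use $\xi_T$ to add $W'(a'-a)$ to the first-layer biases. The resulting output on $(a,a)$ equals the original output on $(a',a)$. These outputs must have opposite signs, a contradiction. ∎

Thus constant width forces $p=\Omega(d)$.

## 4 Proofs of Theorems 2 and 3

### 4.1 Lower bounds

The lower bounds follow from the usual obstructions to representing functions.

Take $N=3$ and $\gamma=1/4$, and let the learner output $+1$ exactly on the central cube, whose center we call $x_*$. A network of width less than $d$ is constant along some direction $v$ with $\|v\|_\infty=1$. Let $k\neq0$ be a nearest integer vector to $v$, and put $e=(v-k)/2$, so that $\|e\|_\infty\le1/4$. Then $x_*-e/3$ lies in the central cube, while $x_*+k/3+e/3$ lies in another cube. These points differ by $v/3$, so the network cannot distinguish them.

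If $\sigma$ is monotone, a network of width one is a monotone function of one linear form. Its sign can represent neither XOR nor the indicator of the middle of three intervals.

It remains to prove Theorem 3.

### 4.2 Programs with one register

A *program* has a real register $u$, a constant $H\ge1$, and a list of instructions. On input $x$, the register starts at

$$u_0(x)=\sum_{i=1}^dJ_i(k_i(x)),$$

where the functions $J_i$ are integer-valued. There are two types of instructions.

- The instruction $\mathrm{add}(h,\Delta)$ adds $\Delta$ to $u$ if $u>h$.
- The instruction $\mathrm{cell}(h)$ owns a memory cell, which is initially *empty* and may later be *full* with content $\pm1$. The cell is *opened* if $u>h$. The instruction adds $\omega H$ if the cell is opened and empty, $H$ if it is opened with content $+1$, and zero otherwise.

A training step runs the program on each example of a batch. Afterwards, every empty cell that was opened receives the largest label among the examples that opened it. Full cells never change. A test run follows $T$ training steps.

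A program is *valid* if $|u-h|\ge1/2$ at every instruction of every run, training runs end with $u=0$, and test runs end with $u\in\{0,1\}$. Its *size* is the least integer $S$ such that it has at most $S$ instructions and all values of $J_i,h,\Delta,H,u$ have magnitude at most $2^S$.

Theorem 3 follows from the next two lemmas.

**Lemma 5.** *For every learner $\mathcal A$, there is a valid program of polynomial size whose test run ends with $2u-1$ equal to the output of $\mathcal A$.*

**Lemma 6.** *The conclusions of Theorem 3 hold for every valid program, with its size in place of $|\mathcal A|$ and its final value $2u-1$ in place of the output of $\mathcal A$.*

### 4.3 Proof of Lemma 5

We first build a Boolean circuit with *memory gates*. Such a gate owns a cell and has one input, which says whether to open it. Its two outputs indicate "opened and empty" and "opened with content $+1$".

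**Recording the data.** Use clock cells $c_1,\dots,c_T$. Always open $c_1$, and open $c_{t+1}$ exactly when $c_t$ is opened and full. The current step is $t$ exactly when $c_t$ is opened and empty. The test run is recognized by $c_T$ being opened and full.

We record batches using the Chinese remainder sieve from group testing (Eppstein et al., 2007). Regard codes as $\ell$-bit integers. Create a cell $(t,\pi,a,i,\beta)$ for every $t\in[T]$, prime $\pi$ among the first $b\ell$ primes, residue $a$ modulo $\pi$, position $i\in[\ell]$, and bit $\beta$.

During training, open this cell only at step $t$, and only if the code is congruent to $a$ modulo $\pi$ and has $i$-th bit $\beta$. In the test run, open all these cells.

A residue class contains exactly one distinct code of $B_t$ if and only if, for every $i$, exactly one of its two cells is full. In that case, the cells reveal the code and its label. Every code of $B_t$ is isolated by some $\pi$, because the product of its differences from the other codes has fewer than $b\ell$ prime factors.

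The circuit can therefore reconstruct all batches in the test run and evaluate $\mathcal A$. It outputs zero during training.

**Compiling the circuit.** Let ordinary gates have at most two inputs, and use a separate wire for each use of a value. List the gates in topological order and assign decreasing binary place values to their input wires. The output wire has place value $1$. Let $W$ be the number of wires.

The register holds the sum of the place values of the true wires that have been computed but not yet consumed. Its initial value has the required form $\sum_iJ_i(k_i)$.

When an ordinary gate is reached, its inputs are the leading bits of the register. Thus $jB\le u<(j+1)B$, where $B$ is their lowest place value and $j$ encodes them. Let $o_j$ be the total place value of the outgoing wires that are true on input $j$. Execute $\mathrm{add}(-\frac12,o_0)$, followed by

$$\mathrm{add}(jB-\tfrac12,\ o_j-o_0-jB)$$

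for the possible values $j\ge1$ in decreasing order. Once one of these fires, $u<B$, so no later one fires.

For a memory gate, let $B$ be the place value of its input. Let $o^0$ and $o^+$ be the total place values of the wires leaving its two outputs. With $H=2^{W+1}/\min\{\omega,1-\omega\}$, execute

$$\mathrm{cell}(B-\tfrac12),\quad \mathrm{add}(H-\tfrac12,\,o^+-H),\quad \mathrm{add}(\omega H-\tfrac12,\,o^0-\omega H),\quad \mathrm{add}(B-\tfrac12,-B).$$

The choice of $H$ separates the three outcomes of the cell. All comparisons have margin at least $1/2$, so the program is valid. ∎

### 4.4 Proof of Lemma 6

The following lemma, proved in Appendix B, supplies the initial value of the register.

**Lemma 7.** *For a program of size $S$, there is $P_0$, polynomial in $S,d$ (and $N,1/\gamma$), with the following property. For every $0<\delta\le2^{-P_0}$, some $\sigma$ network $E$ of depth at most $P_0$ satisfies*

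$$|E(x)/\delta-u_0(x)|\le1/8\qquad(x\in\mathcal X).$$

*Its width is at most that in Theorem 3, its last hidden layer has one neuron, and its parameters and pre-activations are $O(1)$.*

Replace $\varepsilon$ by $\varepsilon/(100b)$. We may then assume that $\varepsilon\le1/(100b)$ and that $\sum_t\eta_t$ is at most a sufficiently small constant times $\varepsilon$.

Choose $P$ larger than $P_0,S,d,T,b,1/\varepsilon,\log_2(1/\eta)$, and a sufficiently large constant. Put

$$\delta=2^{-4P},\qquad q=20P .$$

The notation $O^*(\cdot)$ hides a fixed polynomial in $P$.

**Stages.** Choose a regular point $z$ with $\sigma'(z)\ne0$. As in Kidger and Lyons (2020), approximate the identity by

$$\iota_1(a)=\frac{\sigma(z+c_0a)-\sigma(z)}{c_0\sigma'(z)},\qquad \iota=\iota_1^2,\qquad \tilde\iota=\iota/\iota(1).$$

Then $\iota(a)=a+O(a^2)$, and $\tilde\iota$ fixes $0$ and $1$. For a small constant $c_0$, these maps are analytic on $[-1,2]$, with derivatives as close to one as we wish.

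A *stage* consists of two hidden layers of width two and initially computes

$$(a,v)\mapsto(\iota(a),\rho(v)).$$

We call $a$ the *main track* and $v$ the *branch*. These values are fixed affine functions of the neuron outputs. Affine operations between stages are absorbed into the next layer. Weights that start at zero are trained like all others.

By Lemma 1, a point of $[0,1]$ at distance at least $2^{-q}$ from $\omega$ enters a contracting neighborhood of $0$ or $1$ after $O(q)$ iterations of $\rho$. Hence there is $n_0=O(q)$ with the following property.

> **(S)** After $n_0$ iterations, such a point is within $2^{-q}$ of the attracting fixed point on its side of $\omega$. The product of the backpropagated derivatives has magnitude at most $2^{-q}$.

The same holds for points sufficiently near $0$ or $1$. The derivative bound uses only a constant bound on the early factors and contraction in the later ones. It therefore survives small perturbations, even if the orbit meets a break point.

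**Modules.** After $E$, each instruction is implemented by a *module* with scalar input $a\approx\delta u$ and scalar output.

- For $\mathrm{add}(h,\Delta)$, start the branch at $\omega+a-\delta h$, apply $n_0$ stages, and output $\iota(a+\delta\Delta v)$.
- For $\mathrm{cell}(h)$, start in the same way and apply $n_0$ stages. Then apply the *core* defined below, apply $n_0$ more stages, and output $\iota(a+\delta Hv)$.
- A final *readout* module starts the branch at $\omega+a-\delta/2$, applies $n_0$ stages, and outputs $\tilde\iota(a+v)$.

In each output formula, $(a,v)$ is the current pair of values.

The encoder and modules have $O(P^2)$ layers outside the cores. Choose $K=2^{O(P^3)}$, with $K\ge2^q$, to bound the Lipschitz constants and backpropagated derivatives of every consecutive run of these layers, with respect to inputs and parameters. This is possible because the pre-activations stay in a fixed bounded interval.

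Now choose $n=O(P^3)$ with $\mu^n\ge K^{10}$, and let $n_1$ be a sufficiently large constant multiple of $n$. The core applies $n_1$ stages, replaces $v$ by $\omega v$, and applies $n$ more stages. A closed cell thus keeps its branch near $0$. An opened cell moves it from $1$ to the repelling point $\omega$.

Let $\vartheta$ be $\mu^n$ times the displacement of a core's parameters from initialization. Let $(A,V)$ be its output on input $(a,v)$. The next lemma is proved in Appendix C.

**Lemma 8.** *There is a vector $g$ with $\Omega(1)\le\|g\|\le O^*(1)$ such that the following holds. Suppose that $\|\vartheta\|,|a|,|v-i|\le2^{-P}$ for some $i\in\{0,1\}$. Then*

$$A=a+O^*(a^2+\mu^{-n}),\quad \partial_aA=1+O^*(2^{-P}),\quad \partial_vA,\ \nabla_\vartheta A=O^*(\mu^{-n}).$$

*If $i=0$, then $V$ and its first derivatives in $(\vartheta,a,v)$ are $O^*(\mu^{-n})$. If $i=1$, then*

$$V=\omega+\langle g,\vartheta\rangle+O^*(2^{-P}\|\vartheta\|+\mu^{-n}),$$

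$$\nabla_\vartheta V=g+O^*(2^{-P}),\qquad \partial_aV,\ \partial_vV=O^*(\|\vartheta\|+\mu^{-n}).$$

**The tail.** The width-two network $F=\tilde\iota\circ\frac{\rho+\tilde\iota}{2}$ fixes $0$ and $1$. For small $c_0$, its derivatives at both points lie in $(0,1)$. Put $\lambda=F'(0)$.

After the readout, apply $n_2$ copies of $F$ and then the output map $v\mapsto(1-\varepsilon/2)(2v-1)$. We call this part the *tail*. Set

$$\tau=\lambda^{n_2},\qquad \Gamma=\delta H\mu^{n_0},$$

so that $\delta\le\Gamma\le K$. Choose $n_2=O^*(1)$ such that

$$\mu^{2n}\tau\,\Gamma=\Theta(2^{-2P}). \tag{1}$$

In particular, $\tau\le K\mu^{-2n}$. Finally, choose $p=O(n)$ with $2^{-p}\le\mu^{-2n}$.

The network has the required width, polynomial depth, and $O(1)$ initial parameters.

**Invariants.** We prove the following statements by induction over the training steps.

- **(I1)** Every parameter outside the tail and the cores of full cells is within $\mu^{-3n/2}$ of its initial value.
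- **(I2)** The core of a full cell satisfies $\vartheta=s(g+e)$, where $s$ has the sign of its content, $2^{-4P}\le|s|\le2^{-3P/2}$, and $\|e\|\le2^{-P/2}$.
- **(I3)** The parameters of the $j$-th copy of $F$ from the end have moved by at most $c_1\varepsilon\lambda^j+(T+1)2^{-p}$. Here $j=0$ refers to the output map, and $c_1$ is a small constant.

They hold initially. Assume that they hold before a training step or the test run.

**Values and derivatives of the modules.** By (I1), parameter changes alter the values in any run of non-core layers before the tail by $O^*(K\mu^{-3n/2})$. The same bound covers derivative contributions through weights that were initially zero in these layers.

Suppose that a module receives a value within $\delta/4$ of $\delta u$. Its branch starts on the correct side of $\omega$, at distance at least $\delta/4$. By (S), its first $n_0$ stages determine whether $u>h$ with error $O(2^{-q})$. Meanwhile, its main track incurs error $O^*(\delta^2 2^{2P})$ and has derivative $1+O^*(2^{-P})$.

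For a cell module, Lemma 8 gives three cases.

1. If the cell is closed, the branch remains near $0$.
2. If it is opened and full, (I2) gives $V-\omega=s(\|g\|^2+o(1))$. Thus $V\in[0,1]$ lies on the correct side of $\omega$, at distance at least $2^{-5P}$. Property (S) applies to the last $n_0$ stages.
3. If it is opened and empty, (I1) makes $V-\omega$, $\partial_aV$, and $\partial_vV$ all $O^*(\mu^{-n/2})$. They remain negligible after multiplication by $K$. The derivative of the module's output with respect to $V$ is $\Gamma(1+O^*(2^{-P}))$.

Each instruction module therefore performs its instruction with additional error $O^*(2^{-2P})$ in units of $\delta$. The accumulated error, including that of $E$, stays below $1/4$, which justifies the assumption on module inputs. Each instruction module also has derivative $1+O^*(2^{-P})$.

Moreover, the gradient of a cell module's output with respect to $\vartheta$ is

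$$\begin{cases}
O^*(\mu^{-n})&\text{if closed},\\
O^*(2^{-q})&\text{if opened and full},\\
\Gamma\,(g+O^*(2^{-P}))&\text{if opened and empty}.
\end{cases}\tag{2}$$

The readout is within $2^{-P}$ of the final register value. Its derivative is close to one because it adds the main track to the branch.

**Values and derivatives of the tail.** Near either attracting fixed point, each copy of $F$ contracts the current deviation by a constant factor and adds an error proportional to its parameter displacement. By (I3), the sum of all displacements and deviations along the tail is $O(c_1\varepsilon)$. For small $c_1$, this gives

$$|f_\theta(x)-(1-\varepsilon/2)(2u-1)|\le\varepsilon/4. \tag{3}$$

During training, $u=0$. The same summability shows that the product of the derivatives of the last $j$ copies is $\lambda^j(1+O(c_1))$.

Hence the derivative of $f_\theta$ with respect to any module output is positive and $\Theta(\tau)$. It varies by a factor of at most two between examples. By (3), the residual $y-f_\theta(x)$ lies in $[1,2]$ if $y=1$, and in $[-\varepsilon,-\varepsilon/4]$ if $y=-1$.

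**The update.** Gradients in the $j$-th copy of $F$ are $O(\lambda^j)$. Summing over the steps and using the bound on $\sum_t\eta_t$ proves (I3).

Gradients outside the cores and the tail are $O^*(K^2\tau)$. By (2), the same bound holds for the core of a closed cell. The total displacement from these gradients and the errors $\xi_t$ is

$$O^*(K^3\mu^{-2n})\le\mu^{-3n/2}.$$

A cell that remains empty has been closed on every example. This proves (I1).

For core parameters, $\nabla_\theta=\mu^n\nabla_\vartheta$. An example therefore changes $\vartheta$ by

$$\frac{\eta_t}{b}\,\mu^{2n}\,(y-f_\theta(x))\,\nabla_\vartheta f_\theta(x).$$

If it opens an empty cell, (1) and (2) show that this equals $s_x(g+O^*(2^{-P}))$, where

$$s_x=\Theta(2^{-2P})\,\frac{\eta_t}{b}\,(y-f_\theta(x)).$$

Since $\varepsilon\le1/(100b)$, one positive example outweighs all negative examples by a factor of at least $50$. Thus $s=\sum_xs_x$ has the sign of the largest label that opened the cell, and $\sum_x|s_x|\le2|s|$. The bounds on the step sizes and residuals give $2^{-4P}\le|s|\le2^{-3P/2}$. The cell consequently satisfies (I2), with $e=O^*(2^{-P})$.

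All other changes to this core, before or after it is filled, come from closed runs, runs in which it is full, and the errors $\xi_t$. By (1) and (2), their total effect on $\vartheta$ is

$$O^*(2^{-q}/\delta)=O^*(2^{-16P}).$$

They change $e$ by $O^*(2^{-12P})$, so (I2) persists.

This completes the induction. The invariants keep all parameters bounded, and (3) gives the required accuracy in the test run. ∎

## 5 Conclusion

Restricting the width to the minimum needed for approximation does not reduce the learning power of SGD, provided that the initialization may be chosen and polynomially many bits are available. For Boolean data, two neurons per layer suffice.

Three questions remain open here. For non-monotone activations, we have not decided between widths one and two for Boolean or one-dimensional inputs. For real inputs, our depth is polynomial in $N$ rather than $\log N$. Finally, our initialization depends on the learner, although not on the data, so the results do not address standard random initialization.

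## Appendix A: Proof of Lemma 1

The auxiliary function $G$ and the composition $1-\psi(1-\psi)$ below are due to Shin et al. (2025). We add a perturbation to obtain the strict derivative bounds at all three fixed points.

We first find distinct regular points $z_0,z_1$, in an open interval on which $\sigma$ is monotone, such that

$$0\le\sigma'(z_0)\sigma'(z_1)<\left(\frac{\sigma(z_1)-\sigma(z_0)}{z_1-z_0}\right)^2. \tag{4}$$

In the second case of Condition 2, the zero of $\sigma'$ is isolated. Fix $z_1$ slightly to its right, and let $z_0$ approach it from the right. Then (4) holds.

Otherwise, we may assume that $\sigma$ is nondecreasing. If $\sigma'(z_0)=0$ at a regular point, choose any regular $z_1$ with $\sigma(z_1)\ne\sigma(z_0)$. If there is no such point, $\sigma$ is strictly increasing. Fix a regular $z_0$ and define

$$G(z)=\frac1{z-z_0}-\frac{\sigma'(z_0)}{\sigma(z)-\sigma(z_0)} .$$

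This function extends continuously to $z_0$. Its limit at $-\infty$ is nonnegative, and its limit at $+\infty$ is nonpositive. If it were nondecreasing, it would vanish identically and $\sigma$ would be affine. Hence $G'(z_1)<0$ at some regular $z_1\ne z_0$, which is (4).

Now put

$$\psi(v)=\frac{\sigma(z_0+(z_1-z_0)v)-\sigma(z_0)}{\sigma(z_1)-\sigma(z_0)},\qquad \rho_{s,t}(v)=1+t-\psi(1+s-\psi(v)).$$

The map $\rho_{0,0}$ fixes $0$ and $1$, with derivative $\psi'(0)\psi'(1)<1$ at both. For small $e>0$, the function $\rho_{0,0}(v)-v$ therefore has signs $+,-,+,-$ at $-e,e,1-e,1+e$. For small $s,t$, these signs persist, and $\rho_{s,t}$ is nondecreasing on $I=[-e,1+e]$.

A monotone function has only countably many level sets containing more than one point. We can thus choose $s$ so that only finitely many inputs in $I$ produce a non-regular pre-activation. By Sard's theorem, we can then choose $t$ so that all zeros of $\rho_{s,t}(v)-v$ in $I$ avoid these inputs and are simple.

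There are finitely many such zeros, and at least three. At the first three, the derivative of $\rho_{s,t}(v)-v$ has signs $-,+,-$. An affine change of coordinates sends them to $0,\omega,1$. ∎

## Appendix B: Proof of Lemma 7

For Boolean inputs, $u_0$ is affine, so $E=\iota(\delta u_0)$ suffices. For real inputs, we use the following claim.

**Claim.** *Let $\varphi$ be constant on each of at most $M$ closed intervals in $[0,1]$, with mutual distances at least $1/M$, and suppose that $|\varphi|\le2^M$. There is $D=\mathrm{poly}(M)$ such that, for every $0<\alpha\le2^{-D}$, some width-one chain with $O(1)$ parameters has successive values $G_0(x)=\alpha x,G_1(x),\dots,G_D(x)$, all $O(\alpha)$, satisfying*

$$\Big|c_*+\sum_{j=0}^Dc_jG_j(x)-\varphi(x)\Big|\le2^{-M}$$

*on these intervals, with $|c_*|,|c_j|\le\alpha^{-D}$.*

*Proof.* Suppose first that $\sigma$ has a non-affine piece. Extend $\varphi$ to a step function with jumps at the midpoints of the gaps. By Hoeffding's inequality, its Bernstein polynomial of degree $D_0=O(M^3)$ approximates it within $2^{-M-1}$ on the intervals. The coefficients of this polynomial are at most $2^M3^{D_0}$.

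At a regular point where $\sigma'\sigma''\ne0$, one neuron computes a map

$$\phi(v)=v+\beta v^2+O(v^3),\qquad\beta\ne0 .$$

Define $\mathcal Dh=h\circ\phi-h$. Induction on power series gives

$$\mathcal D^k\mathrm{id}(v)=\sum_{j=0}^k(-1)^{k-j}\binom kj\phi^j(v)=k!\,\beta^kv^{k+1}+R_k(v),$$

where $R_k$ vanishes to order $k+2$.

For a small constant $c$, the first $D_0$ iterates of $\phi$ are holomorphic on $|v|\le c/D_0$ and bounded there by $2|v|$. Cauchy's estimates give

$$|R_k(v)|\le2^{k+1}(D_0|v|/c)^{k+2}\qquad\text{for }|v|\le c/(2D_0).$$

Take $G_j(x)=\phi^j(\alpha x)$. Each nonconstant monomial of degree at most $D_0$ is then a linear combination of the $G_j$, up to error $\alpha2^{\mathrm{poly}(M)}$. The coefficients are at most $\alpha^{-D_0}2^{\mathrm{poly}(M)}$. A sufficiently large polynomial $D$ proves the claim in this case.

Otherwise, $\sigma$ is piecewise linear and monotone. Near a kink, one neuron computes $\phi(v)=v$ for $v\ge0$ and $\phi(v)=sv$ for $v<0$, with $0\le s<1$. List the endpoints of the intervals as $t_1<t_2<\cdots$, and set

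$$G_j=\alpha t_j+\phi(G_{j-1}-\alpha t_j).$$

The function $G_j$ has kinks only at $t_1,\dots,t_j$. Its slope jumps have magnitude at most $\alpha$, and its jump at $t_j$ is $\alpha(1-s)$. Solving a triangular system expresses the piecewise linear interpolant of $\varphi$ in terms of $1,G_0,G_1,\dots$, with coefficients at most $\alpha^{-1}2^{O(M)}$. Unused layers apply $\iota_1$ and receive coefficient zero. ∎

The claim lets one track add a multiple of $\varphi(x)$ to another without a third neuron. The first track runs through the values $G_j$. The second adds $\alpha'c_jG_j$ at each layer and applies $\iota_1$. If $\alpha'\le\alpha^{4D}$, all weights are bounded. Since $\iota_1(a)=a+O(a^2)$, the accumulation error, in units of $\alpha'$, is at most $\mathrm{poly}(M)\,\alpha'\alpha^{-2D}$. An idle track at scale $\alpha$ applies $\iota_1$ and drifts by $O(\alpha)$ per layer in its own units.

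Choose $M$ to be a sufficiently large polynomial in $S,d,N,1/\gamma$, and take $D\ge2M$. Put $\alpha_1=2^{-D}$ and $\alpha_2=\alpha_1^{4D}$.

For $d\ge2$, we first merge two coordinates to free a neuron, as in the encoders of Kim et al. (2024) and Shin et al. (2025). Start the $d$ tracks at

$$\alpha_2x_1/(2N),\quad \alpha_1x_2,\quad \alpha_2x_3,\ \dots,\ \alpha_2x_d .$$

Apply the claim to the second track, adding $\alpha_2(k_2-1)/N$ to the first. In units of $\alpha_2$, the first track now approximates

$$\bar x=\frac{x_1+2(k_2-1)}{2N}.$$

The $N^2$ intervals containing $\bar x$ determine $(k_1,k_2)$ and are separated by at least $\gamma/N^2$. Enlarge these intervals, and those containing $x_3,\dots,x_d$, by $\gamma/(4N^2)$ on each side. For large $M$, this covers all errors and drift.

Reset the second track to zero and use it as an accumulator at scale $\delta\le\alpha_2^{4D}$. Apply the claim to $\bar x$ to add $\delta(J_1(k_1)+J_2(k_2))$. Then apply it to each remaining coordinate to add $\delta J_i(k_i)$. The total error is below $\delta/8$. A final single neuron applies $\iota_1$ to the accumulator.

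For $d=1$, use two tracks and omit the merging step. In both cases, the depth and $\log_2(\alpha_2^{-4D})=16D^3$ are polynomial, which gives $P_0$. ∎

## Appendix C: Proof of Lemma 8

At initialization, all pre-activations on the reference orbits starting from $(0,0)$ and $(0,1)$ are regular. Each stage therefore extends holomorphically, in its inputs and parameters, to a complex neighborhood of constant radius around its reference point.

Choose $\kappa<1$ with $|\rho'|\le\kappa$ on small complex discs around $0$ and $1$. Choose $n_1=O(n)$ so that $\kappa^{n_1}\le\mu^{-2n}$. For a sufficiently small constant $c$, consider the complex polydisc

$$\|\vartheta\|_\infty\le c,\qquad |a|\le c/n,\qquad |v-i|\le c .$$

As long as the orbit stays in the neighborhoods above, each stage differs from its initial map by $O(c\mu^{-n})$. The following bounds show inductively that it does stay there.

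**Main track.** Since $\iota(a)=a+O(a^2)$, the main track remains $O(c/n)$ for all $n+n_1$ stages. In that region, $|\iota'|\le1+O(c/n)$. Hence

$$A=\iota^{n+n_1}(a)+O(n\mu^{-n}). \tag{5}$$

**Closed branch.** If $i=0$, every stage is contracting, so $V=O(\mu^{-n})$.

**Opened branch.** If $i=1$, let $e_j$ be the distance from $\omega$ after $j$ of the last $n$ stages. Contraction in the first $n_1$ stages gives $e_0=O(c\mu^{-n})$. Thereafter,

$$e_{j+1}\le(\mu+O(e_j))\,e_j+O(c\mu^{-n}).$$

Induction gives $e_j=O(c\mu^{j-n})$. Indeed, under this bound the sum of the earlier $e_j$ is $O(c)$, so the factors $1+O(e_j)$ have product at most two when $c$ is small. Thus $V=O(1)$ on the polydisc.

If $\vartheta=0$, there is no forcing term and $e_0\le c\mu^{-2n}$. Therefore

$$V(0,a,v)=\omega+O(\mu^{-n}). \tag{6}$$

**Derivatives.** There are $O(n)$ variables, and all radii of the polydisc are at least $c/n$. Cauchy's estimates on the polydisc of half the radii thus lose only polynomial factors. Applied to (5) and to the closed branch, they give the assertions for $A$ and for $i=0$.

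For $i=1$, they show that all first and second derivatives of $V$ are $O^*(1)$. Define $g=\nabla_\vartheta V(0,0,1)$. On the domain in the lemma,

$$\nabla_\vartheta V=g+O^*(2^{-P}).$$

By (6), both $\partial_aV$ and $\partial_vV$ are $O^*(\mu^{-n})$ at $\vartheta=0$. Integrating along the segment from $0$ to $\vartheta$ gives the stated bounds on $V$, $\partial_aV$, and $\partial_vV$.

Finally, consider the first branch bias in the last $n$ stages. Changing it is equivalent to shifting the argument of $\rho^n$ by a fixed nonzero multiple of that change. On the reference orbit, the derivative of $V$ with respect to this bias is therefore a nonzero constant times $\mu^n$. The corresponding coordinate of $g$ is a nonzero constant, so $\|g\|=\Omega(1)$. ∎
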